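# Cross-Validated Power Series Quantile Estimators Can Diverge in $L_2$ with Three or More Equal Folds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the power series estimator of a conditional quantile function when the number of terms is chosen by $V$-fold cross-validation. The covariate is uniform on $[-1,1]$, the error is independent of it with a regular density and exponential tails, and the candidate set reaches at least $\sqrt{2n\log n}$. Suppose that the $k$-term approximation error decays regularly at rate $k^{-\gamma}$, where $\gamma<1/2$ exceeds a bound set by the error density ($1/6$ for normal errors at the median). If $V$ is bounded and the largest fold holds a share $p$ of the data, we show that the squared $L_2$-error is
$$n^{\max\{-\gamma,\;2(1-p)(1-\gamma)-1\}+o_p(1)}.$$
The oracle exponent $-\gamma$ is therefore attained if and only if $p\ge1/2$, and equal splitting gives the worst exponent for each $V$. In an example with normal errors, two equal folds attain the oracle exponent, while three or more make the $L_2$-error diverge. The excess check loss nevertheless stays within a factor $(1-p)^{-\gamma}+o_p(1)$ of its oracle value. The threshold $1/2$ is sharp in this model: if the uniform approximation error is $O(k^{-\gamma})$ with $\gamma>1/2$, cross-validation attains the optimal $L_2$-rate.

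## 1 Introduction

Series methods turn nonparametric quantile regression into a linear program whose only tuning parameter is the number of terms. This paper asks how much can be guaranteed when that number is left to cross-validation. The model is
$$Y=h_0(X)+u,\qquad P(u\le0\mid X)=\tau. \tag{1.1}$$
Let $\rho_\tau(u)=(\tau-1\{u\le 0\})u$, and let $\mathcal H_k$ be the polynomials of degree less than $k$. For $S\subset I=\{1,\dots,n\}$, the estimator of Koenker and Bassett (1978) is
$$\hat h_{S,k}=\arg\min_{h\in\mathcal H_k}\sum_{i\in S}\rho_\tau(Y_i-h(X_i)),\qquad \hat h_k=\hat h_{I,k}. \tag{1.2}$$
For its theory with deterministic $k$, see, e.g., Belloni et al. (2019).

Partition $I$ into folds $I_1,\dots,I_V$ of sizes $n_j$. Write $I_{-j}=I\setminus I_j$, $n_{-j}=n-n_j$ and $\hat h_{-j,k}=\hat h_{I_{-j},k}$. Let $L_{n,j}(h)$ be the average check loss of $h$ on $I_j$. Given $\mathcal K=\{\underline\kappa,\dots,\bar\kappa\}$, cross-validation selects
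$$\hat k_V=\arg\min_{k\in\mathcal K}V^{-1}\sum_{j=1}^VL_{n,j}(\hat h_{-j,k}) \tag{1.3}$$
and reports $\hat h_{\hat k_V}$. We evaluate it by the $L_2$-norm and by the criterion-based distance $\Delta(h)=E[\rho_\tau(Y-h(X))-\rho_\tau(u)]$.

The closest earlier work is the source paper [S]. It bounds the ratio of $\Delta(\hat h_{\hat k_V})$ to its oracle value by a constant that is smallest under equal splitting and tends to 1 as $V$ grows. It also obtains the optimal $L_2$-rate $n^{-\gamma/(1+2\gamma)}$ when the approximation error is $O(k^{-\gamma})$. It assumes $\gamma>1/2$ throughout, and its sufficient conditions for power series are $\gamma>1$ and $\bar\kappa^3(\log n)^5=o(n)$. General oracle inequalities in the loss used for validation are given by van der Vaart et al. (2006) and Lecué and Mitchell (2012). Arlot (2008) shows that a bounded $V$ loses a constant factor in a least squares problem, which again favors many folds.

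A separate literature studies the instability of polynomials of degree beyond $\sqrt n$. Coppersmith and Rivlin (1992) show that the largest polynomial bounded by 1 at $n$ equally spaced points has size $\exp(\Theta(k^2/n))$. Rakhmanov (2007) gives precise pointwise bounds, and Adcock et al. (2019) treat other deterministic nodes. For least squares with random nodes, see Cohen et al. (2013) on stability and Xu and Zhang (2024) on instability. These results concern worst-case polynomials or linear estimators. We need the exact exponent for the nonlinear estimator (1.2), simultaneously over $k$.

For a uniform covariate, independent errors, bounded $V$, $\bar\kappa\ge\sqrt{2n\log n}$ and $\gamma<1/2$, we show under the conditions of Section 2 that
$$\frac{\Delta(\hat h_{\hat k_V})}{\min_{k\in\mathcal K}\Delta(\hat h_k)}\to_p(1-p)^{-\gamma},\qquad \|\hat h_{\hat k_V}-h_0\|_2^2=n^{\max\{-\gamma,\,2(1-p)(1-\gamma)-1\}+o_p(1)}, \tag{1.4}$$
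where $p=\lim\max_jn_j/n$. Taking more folds, or making them equal, improves a constant under the first criterion. Once $p<1/2$, it worsens the exponent under the second, and can make it positive. In the same model, we prove the optimal $L_2$-rate whenever the uniform approximation error is $O(k^{-\gamma})$ with $\gamma>1/2$, with no growth restriction on $\bar\kappa$. Thus the $L_2$ result of [S] for power series extends down to $\gamma>1/2$ in this model and fails below $1/2$.

Section 2 states the results, Section 3 gives an example, and Section 4 concludes. The Appendix contains the proofs.

**Notations.** We write $\ell=\log n$, $\|h\|_2^2=E[h(X)^2]$ and $\|h\|_\infty=\sup_{|x|\le1}|h(x)|$. The positive constants $c$ and $C$ may change from line to line. "W.p.a.1" means with probability approaching 1. $P_a$ is the Legendre polynomial of degree $a$, so $|P_a|\le1$ and $\|P_a\|_2^2=(2a+1)^{-1}$.

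## 2 The V-fold Cross-Validated Power Series Estimator

Let $\Pi_k$ be the $L_2$-projection on $\mathcal H_k$, and define
$$b_k=h_0-\Pi_kh_0,\qquad t_k=\frac{k^2}{2n\ell},\qquad \mathcal K_0=\{k:n^{1/4}\le k\le3\sqrt{n\ell}\}.$$

**Assumption 2.1** (i) The data are i.i.d. from (1.1), $h_0$ is bounded, $X$ is uniform on $[-1,1]$, and $u$ is independent of $X$; (ii) $u$ has a bounded positive density $f$, and its distribution function satisfies $F(v)=\tau+f_0v+O(|v|^s)$ as $v\to0$, for some $f_0>0$ and $s\ge2$; (iii) $Ee^{c|u|}<\infty$, and $\int f(u)^2/f(u-v)\,du\le1+Cv^2$ for $|v|\le1$.

**Assumption 2.2** (i) The folds are nonrandom, $2\le V=n^{o(1)}$, $n_{j_1}/n_{j_2}\ge c_0>0$ for all $j_1,j_2$, and $\max_jn_j/n\to p$; (ii) $\underline\kappa=n^{o(1)}$ and $\bar\kappa<\min_jn_{-j}$.

**Assumption 2.3** (i) For some $A>0$ and $\gamma\in(1/(2s),1/2)$, we have $\|b_k\|_2^2\sim Ak^{-2\gamma}$ and $\|b_k\|_\infty\le k^{-\gamma+o(1)}$; (ii) $t_{\bar\kappa}\to\bar t\in(0,\infty]$.

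Normal errors with $\tau=1/2$ satisfy Assumption 2.1 with $s=3$. Every $s$ is allowed if $f$ is constant near zero, has exponential tails, and has a Lipschitz logarithm. Assumption 2.2 implies $p<1$. It also implies that $V$ is bounded if $p>0$ and diverges if $p=0$. Assumption 2.3 lies outside Assumption 2.1(iv, vi) of [S], so our results do not contradict that paper. Section 3 constructs functions that satisfy it.

**Theorem 2.1** *Let $B_k=f_0Ak^{-2\gamma}/2$. Under Assumptions 2.1–2.3, uniformly over $k\in\mathcal K_0$,*
$$\Delta(\hat h_k)=(1+o_p(1))B_k+n^{t_k-1+o_p(1)}, \tag{2.1}$$
$$\|\hat h_k-h_0\|_2^2=(1+o_p(1))Ak^{-2\gamma}+n^{2t_k-1+o_p(1)}. \tag{2.2}$$
*If $\bar t\ge1-\gamma$, then*
$$\min_{k\in\mathcal K}\Delta(\hat h_k)=\frac{f_0A/2+o_p(1)}{\{2(1-\gamma)n\ell\}^{\gamma}},\qquad \min_{k\in\mathcal K}\|\hat h_k-h_0\|_2^2=\frac{A+o_p(1)}{\{(1-\gamma)n\ell\}^{\gamma}}. \tag{2.3}$$

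**Remark 2.1.** The second terms in (2.1) and (2.2) come from a spike at the boundary, of height about $e^{k^2/(2n)}$ and width about $1/n$. The check loss charges the height, while the squared $L_2$-norm charges its square. By (2.3), no choice of $k$ attains the rate $n^{-\gamma/(1+2\gamma)}$, although the oracle is consistent.

Define $\Delta_{n,j}(h)=L_{n,j}(h)-L_{n,j}(h_0)$ and $CV(k)=V^{-1}\sum_j\Delta_{n,j}(\hat h_{-j,k})$. Then $\hat k_V$ minimizes $CV(k)$.

**Theorem 2.2** *Under Assumptions 2.1–2.3 with $p>0$, uniformly over $k\in\mathcal K_0$,*
$$CV(k)=(1+o_p(1))B_k+n^{t_k/(1-p)-1+o_p(1)}. \tag{2.4}$$

**Remark 2.2.** The splitting scheme enters only through the smallest training sample. Cross-validation raises $k$ until the spike of that training fit has height about $n^{1-\gamma}$. Refitting on the full sample raises this height to the power $1-p$. The next theorem shows when that reduction is enough.

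**Theorem 2.3** *Let Assumptions 2.1–2.3 hold, and put $t^*=\min\{\bar t,(1-p)(1-\gamma)\}$.*

*(i) If $p>0$, then $\hat k_V^2/(2n\ell)\to_pt^*$ and*
$$\|\hat h_{\hat k_V}-h_0\|_2^2=n^{\max\{-\gamma,\,2t^*-1\}+o_p(1)}. \tag{2.5}$$
*If also $\bar t\ge1-\gamma$, then $\Delta(\hat h_{\hat k_V})/\min_{k\in\mathcal K}\Delta(\hat h_k)\to_p(1-p)^{-\gamma}$.*

*(ii) If $p=0$, then $\|\hat h_{\hat k_V}-h_0\|_2^2\ge n^{2t^*-1+o_p(1)}$.*

**Remark 2.3.** Let $\bar t\ge1-\gamma$. The exponent in (2.5) equals the oracle exponent if and only if $p\ge1/2$. Given $V$, equal splitting minimizes $p$ and hence maximizes the exponent. With $V$ equal folds, the $L_2$-error diverges when
$$\gamma<\frac{V-2}{2(V-1)}.$$
When $V\to\infty$, the case in which [S] obtains asymptotic optimality, the squared error is at least $n^{1-2\gamma+o_p(1)}$. It then diverges for every $\gamma$ allowed by Assumption 2.3.

**Remark 2.4.** If $(1-p)(1-\gamma)>1/2$, the estimator is $L_2$-consistent when $\bar t<1/2$ and diverges when $\bar t>1/2$. For $p=0$, consistency follows from (2.2), since the proof of Theorem 2.3 gives $\hat k_V\ge n^{1/4}$ w.p.a.1. The critical size of the candidate set is therefore $\bar\kappa\sim\sqrt{n\log n}$, with constant exactly 1.

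**Theorem 2.4** *Let Assumptions 2.1 and 2.2 hold. Suppose that $\inf_{h\in\mathcal H_k}\|h-h_0\|_\infty\le Ck^{-\gamma}$ for all $k$ and some $\gamma>1/2$, and that $\bar\kappa\ge n^{1/(1+2\gamma)}$. Then*
$$\|\hat h_{\hat k_V}-h_0\|_2=O_p(n^{-\gamma/(1+2\gamma)}).$$

**Remark 2.5.** Theorem 2.4 replaces $\gamma>1$ by $\gamma>1/2$ and removes the growth condition on $\bar\kappa$. In exchange, it uses a uniform covariate, independent errors and an approximation rate in the uniform norm, none of which [S] requires. For least squares with deterministic $k$, the range $\gamma>1/2$ is covered by Belloni et al. (2015).

## 3 An Example

For $\gamma\in(0,1/2)$ and signs $\xi_a=\pm1$, let
$$h_0=\sum_{a\ge1}\xi_aa^{-\gamma}(P_{4a}-P_{4a+2}). \tag{3.1}$$

**Proposition 3.1** *For almost every sequence of independent fair signs, (3.1) converges uniformly, $\|b_k\|_\infty=O(k^{-\gamma}\sqrt{\log k})$, and $\|b_k\|_2^2\sim 4^{2\gamma}(8\gamma)^{-1}k^{-2\gamma}$.*

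Fix one such continuous function with $\gamma=1/5$. As in the simulations of [S], let $X$ be uniform on $[-1,1]$, let $u$ be standard normal, and let $\tau=1/2$. Take $\mathcal K=\{1,\dots,\lfloor n/3\rfloor\}$. Theorems 2.1 and 2.3 give the following limits.

| Procedure | $p$ | Ratio to the oracle $\Delta$ | Exponent of the squared $L_2$-error |
|---|---|---|---|
| Oracle for each criterion | | 1 | $-1/5$ |
| 2-fold, equal | $1/2$ | 1.15 | $-1/5$ |
| 5-fold, shares $(.1,.1,.2,.2,.4)$ | $2/5$ | 1.11 | $-1/25$ |
| 3-fold, equal | $1/3$ | 1.08 | $+1/15$ |
| 5-fold, equal | $1/5$ | 1.05 | $+7/25$ |
| 10-fold, equal | $1/10$ | 1.02 | $+11/25$ |

The 2-fold procedure and the two 5-fold procedures are those compared in [S], where equal 5-fold splitting performs best for a smooth $h_0$. Here it remains the best of the three under $\Delta$, but it is the only one of the three that is inconsistent in $L_2$.

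## 4 Conclusion

For power series quantile regression with a uniform covariate and independent errors, the $L_2$ guarantee for cross-validation holds for uniform approximation rates $\gamma>1/2$ and fails below $1/2$. Below that threshold, with a large candidate set, the largest fold determines the exponent, and adding folds can destroy consistency. For $V\to\infty$ we have proved only a lower bound on the exponent. Leave-one-out cross-validation and the case $\gamma=1/2$ are not covered.

## References

[S] The source paper: a manuscript on the $V$-fold cross-validated series quantile estimator. The copy used here carries no title or author list.

Adcock, B., Platte, R. B. and Shadrin, A. (2019): "Optimal Sampling Rates for Approximating Analytic Functions from Pointwise Samples," *IMA Journal of Numerical Analysis*, 39; arXiv:1610.04769.

Arlot, S. (2008): "V-fold Cross-validation Improved: V-fold Penalization," arXiv:0802.0566.

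Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019): "Conditional Quantile Processes Based on Series or Many Regressors," *Journal of Econometrics*, 213, 4–29.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015): "Some New Asymptotic Theory for Least Squares Series: Pointwise and Uniform Results," *Journal of Econometrics*, 186, 345–366.

Bousquet, O. (2002): "A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes," *Comptes Rendus Mathématique*, 334, 495–500.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013): "On the Stability and Accuracy of Least Squares Approximations," *Foundations of Computational Mathematics*, 13, 819–834.

Coppersmith, D. and Rivlin, T. J. (1992): "The Growth of Polynomials Bounded at Equally Spaced Points," *SIAM Journal on Mathematical Analysis*, 23, 970–983.

Koenker, R. and Bassett, G. (1978): "Regression Quantiles," *Econometrica*, 46, 33–50.

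Kuijlaars, A. B. J. and Van Assche, W. (1999): "The Asymptotic Zero Distribution of Orthogonal Polynomials with Varying Recurrence Coefficients," *Journal of Approximation Theory*, 99, 167–197.

Lecué, G. and Mitchell, C. (2012): "Oracle Inequalities for Cross-validation Type Procedures," *Electronic Journal of Statistics*, 6, 1803–1837.

Rakhmanov, E. A. (2007): "Bounds for Polynomials with a Unit Discrete Norm," *Annals of Mathematics*, 165, 55–88.

Szegő, G. (1975): *Orthogonal Polynomials*, 4th ed., American Mathematical Society.

van der Vaart, A. W., Dudoit, S. and van der Laan, M. J. (2006): "Oracle Inequalities for Multi-fold Cross Validation," *Statistics and Decisions*, 24, 351–371.

Xu, Z. and Zhang, X. (2024): "Stability of Least Squares Approximation under Random Sampling," arXiv:2407.10221.

## Appendix A: Proofs of the Main Results

Assumptions 2.1 and 2.2 are maintained in both appendices, and $n$ is large. Define
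$$d(x)=1-|x|,\qquad\delta=\ell^{60}/n,\qquad\mathcal X_n=\{x:d(x)\ge\delta\},\qquad E^\circ v=E[v(X)1\{X\in\mathcal X_n\}].$$
Let $\mathcal S=\{I,I_{-1},\dots,I_{-V}\}$. For $S\in\mathcal S$ write $m=|S|$, so that $m\ge cn$. Put $\Psi=F-\tau$, $\Gamma(v)=\int_0^v\Psi$ and $H(v)=\min\{v^2,|v|\}$. Then $\Delta(h)=E\Gamma(h-h_0)$ and $cH\le\Gamma\le CH$. W.p.a.1,
$$\max_i|u_i|\le\ell^2,\qquad\#\{i:X_i\notin\mathcal X_n\}\le\ell^{61}. \tag{A.1}$$
Since $h_0$ is bounded, Lemma B.1(a) gives
$$\|h-h_0\|_\infty\le C(1+k^2\Delta(h))\qquad\text{for }h\in\mathcal H_k. \tag{A.2}$$

Suppose that $h$ depends only on the data in $I_{-j}$, and let $T=\max\{1,\|h-h_0\|_\infty\}$. Given those data, the summands of $\Delta_{n,j}(h)$ are bounded by $T$ and have variance at most $CT\Delta(h)$. By Bernstein's inequality, with probability at least $1-n^{-3}$,
$$|\Delta_{n,j}(h)-\Delta(h)|\le\ell^{-1}\Delta(h)+CT\ell^2/n_j. \tag{A.3}$$
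We use (A.3) for $O(nV)$ functions, so it holds for all of them w.p.a.1. Since $n_j=n^{1-o(1)}$, (A.2) and (A.3) imply, uniformly over $k\le n^{1/2-c}$,
$$CV(k)=(1+o(1))V^{-1}\sum_j\Delta(\hat h_{-j,k})+O(n^{-1+o(1)}). \tag{A.4}$$

Lemma B.6 requires that, for all $k\in\mathcal K_0$,
$$\|b_k\|_\infty\le\ell^{-3},\qquad|b_k|^s\le\ell^{-8}(1+k^2d)^{-1/4}. \tag{A.5}$$
Under Assumption 2.3 this holds because $s\gamma>1/2$. Under the conditions of Theorem 2.4, write $b_k=v-\Pi_kv$ with $\|v\|_\infty\le Ck^{-\gamma}$. Lemma B.1(b) gives $|b_k|\le C\ell k^{1/2-\gamma}(1+k^2d)^{-1/4}$, and (A.5) follows again.

**Proof of Theorem 2.1.** Fix a small $\epsilon>0$ and write $w=\hat h_{S,k}-h_0$. By Lemma B.6, $E^\circ(w+b_k)^2\le\ell^C/k=o(k^{-2\gamma})$. Also
$$|\Gamma(w)-\Gamma(-b_k)|\le C|w+b_k|(|b_k|+|w+b_k|),\qquad \Gamma(-b_k)=(1+o(1))f_0b_k^2/2,$$
and $\|b_k\|_2^2-E^\circ b_k^2\le\delta$. Hence, w.p.a.1 and uniformly over $S\in\mathcal S$ and $k\in\mathcal K_0$,
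$$E^\circ w^2=(1+o(1))Ak^{-2\gamma},\qquad E^\circ\Gamma(w)=(1+o(1))B_k. \tag{A.6}$$
Lemma B.6, together with Lemma B.3 on a finite grid of values of $t$, gives
$$\sup_{\mathcal X_n}|w|\le\ell^C,\qquad\|w\|_\infty\le n^\epsilon e^{k^2/(2m)}. \tag{A.7}$$
For a given $S$ and points $z_a$ as in Lemma B.5, that lemma on a finite grid gives w.p.a.1
$$\max_a|\hat h_{S,k}(z_a)|\ge\begin{cases}n^{-\epsilon}e^{k^2/(2m)},&k\in\mathcal K_0,\ t_k\ge2\epsilon,\\ n^4,&3\sqrt{n\ell}<k<m.\end{cases} \tag{A.8}$$

Take $S=I$ and $z_a=1-a/n$. By (A.7), the complement of $\mathcal X_n$ contributes at most $C\delta n^{t_k+\epsilon}$ to $\Delta(\hat h_k)$ and at most $\delta n^{2t_k+2\epsilon}$ to $\|w\|_2^2$. If $t_k<2\epsilon$, both are $o(k^{-2\gamma})$. Otherwise, (A.8) and Lemma B.1(a) give $|w|\ge n^{t_k-\epsilon}/4$ on an interval of length $(2k^2)^{-1}=n^{-1+o(1)}$. By (A.7), this interval lies outside $\mathcal X_n$. Since $\epsilon$ is arbitrary, (2.1) and (2.2) follow.

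Next consider $k\notin\mathcal K_0$. If $h\in\mathcal H_k$ and $\|b_k\|_\infty\le1$, then
$$\|b_k\|_2^2=E[b_k(h_0-h)]\le\|b_k\|_2^2/2+EH(h-h_0).$$
Taking $k=\lceil n^{1/4}\rceil$ shows that
$$\Delta(h)\ge cn^{-\gamma/2}\qquad\text{for all }h\in\mathcal H_k,\ k<n^{1/4}. \tag{A.9}$$
For $3\sqrt{n\ell}<k<n$, (A.8) and (A.2) give $\Delta(\hat h_k)\ge cn^2$. Both lower bounds also hold for the squared $L_2$-distance.

It remains to minimize an expression of the form
$$(1+o(1))\beta k^{-2\gamma}+n^{\alpha t_k-1+o(1)},\qquad \alpha\ge1,\ \beta>0. \tag{A.10}$$
Put $t=\min\{\bar t,(1-\gamma)/\alpha\}$. At $t_k=t-\epsilon+o(1)$, its value is $(1+o(1))\beta\{2(t-\epsilon)n\ell\}^{-\gamma}$. If $t_k\le t-2\epsilon$, the first term alone is larger. If $t_k\ge t+\epsilon$, then either $k\notin\mathcal K$ or the second term alone is larger. So every minimizer has $t_k\to t$, and the minimum is $(1+o(1))\beta(2tn\ell)^{-\gamma}$. The cases $\alpha=1$ and $\alpha=2$ give (2.3). ∎

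**Proof of Theorem 2.2.** Let $w=\hat h_{-j,k}-h_0$, and split $\Delta_{n,j}(\hat h_{-j,k})$ according to whether $X_i\in\mathcal X_n$. Apply (A.3) to $h_0+w1_{\mathcal X_n}$. By (A.6) and (A.7), the interior part is $(1+o(1))B_k$. By (A.1), the other part lies between
$$n_j^{-1}\Big(c\sum_{i\in I_j,\,X_i\notin\mathcal X_n}|w(X_i)|-\ell^C\Big)\qquad\text{and}\qquad n_j^{-1}\ell^{61}\|w\|_\infty. \tag{A.11}$$
Thus for every $p\ge0$, uniformly over $\mathcal K_0$,
$$(1+o_p(1))B_k\le CV(k)\le(1+o_p(1))B_k+n^{t_k/(1-p)-1+o_p(1)}. \tag{A.12}$$
If $p>0$, then $V$ is bounded and $n_j\asymp n$. We may then take the $z_a$ in Lemma B.5 to be the largest covariates in $I_j$, with $S=I_{-j}$. Inserting (A.8) in (A.11) for the largest fold gives the matching lower bound when $t_k\ge2\epsilon$. When $t_k<2\epsilon$, the last term of (A.12) is $o(B_k)$. ∎

**Proof of Theorem 2.3.** By (A.4) and (A.9), $CV(k)\ge cn^{-\gamma/2}$ for $k<n^{1/4}$. If $p>0$, (A.8) and (A.1) give $CV(k)\ge n^2$ for $k>3\sqrt{n\ell}$. Minimizing (A.10) with $\alpha=(1-p)^{-1}$ therefore gives $t_{\hat k_V}\to_pt^*$. Substituting in (2.2) proves (2.5). Since $t^*<1-\gamma$, the second term of (2.1) is negligible at $\hat k_V$, and (2.3) gives the limit of the ratio.

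If $p=0$, the comparison of $t_k\approx t^*-\epsilon$ with $t_k\le t^*-2\epsilon$ uses only (A.12) and the bound for $k<n^{1/4}$. Hence $t_{\hat k_V}\ge t^*-2\epsilon$ w.p.a.1. Part (ii) follows from (2.2) if $\hat k_V\in\mathcal K_0$, and from the lower bound $cn^2$ otherwise. ∎

**Proof of Theorem 2.4.** Put $k^*=\lceil n^{1/(1+2\gamma)}\rceil$ and $r_n=k^*/n$. Let $K=Mk^*$ for a fixed integer $M\ge1$, so that $K\le n^{1/2-c}$.

*Step 1: an upper bound.* There is a constant $C_1$ with the following property. For each fixed $B\ge C_1M$ and $R=Br_n$, w.p.a.1, for all $S\in\mathcal S$ and $k\le K$,
$$\min_{\mathcal H_k}\Delta\le R/2\quad\Longrightarrow\quad\Delta(\hat h_{S,k})\le R. \tag{A.13}$$
To prove this, consider $h,h'\in\mathcal H_K$ with $\Delta(h),\Delta(h')\le R$, and let $q=h-h'$. Then $EH(q)\le CR$, $\|q\|_\infty\le T:=C(1+K^2R)$ and $\|q\|_2^2\le CTR$. Let $Z$ be the supremum, over such pairs, of the absolute deviation of their average loss difference on $S$ from its mean.

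Let $\xi_i$ be independent fair signs and $G=m^{-1}\sum_{i\in S}\xi_iG_K(\cdot,X_i)$, where $G_K$ is the kernel of $\Pi_K$. Symmetrization and contraction give
$$EZ\le CE\sup_q\Big|\int qG\Big|\le C\sqrt R\,E\|G\|_2+CR\,E\|G\|_\infty,$$
where we split the integral at $|q|=1$. Here $E\|G\|_2^2=K/m$. Also $|G_K|\le K^2$ and $EG_K(x,X)^2\le K^2$. Bernstein's inequality on a grid of mesh $(2K^2)^{-1}$ and Lemma B.1(a) then give $E\|G\|_\infty\le CK\sqrt{\ell/n}=o(1)$. So $EZ\le R/8$ if $C_1$ is large.

By Talagrand's inequality in the form of Bousquet (2002), with probability at least $1-n^{-2}$,
$$Z\le2EZ+C\sqrt{TR\ell/n}+CT\ell/n<R/2.$$
Let $h'$ minimize $\Delta$ over $\mathcal H_k$. If (A.13) failed, the segment from $h'$ to $\hat h_{S,k}$ would contain a point $h$ with $\Delta(h)=R$. By convexity, its empirical loss would not exceed that of $h'$. This contradicts $Z<R/2$.

Taking $M=1$ and using (A.4), we obtain $CV(k^*)\le C_2r_n$ w.p.a.1.

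*Step 2: large $k$ is rejected.* For $\xi\in\{\pm1\}^K$ and a small constant $\alpha$, let
$$q_\xi=\alpha n^{-1/2}\sum_{a<K}\xi_a\sqrt{2a+1}\,P_a.$$
By Chebyshev's inequality, $n^{-1}\sum_iG_K(X_i,X_i)\le2K$ w.p.a.1. On this event, at least half of the sign vectors satisfy $\sum_{i\le n}q_\xi(X_i)^2\le4\alpha^2K$. By Hoeffding's inequality on the same grid, all but a vanishing fraction satisfy $\|q_\xi\|_\infty\le1/2$.

A Hamming ball of radius $K/4$ holds a fraction at most $e^{-K/8}$ of the sign vectors. We can therefore choose at least $e^{K/8}/3$ polynomials with both properties, at mutual $L_2$-distance at least $\alpha\sqrt{K/n}$. Their distances are the same in the metric $\|\min\{|h-h'|,1\}\|_2$. Apply Lemma B.4 to the open ball around $h_0$ of radius $\alpha\sqrt{K/n}/2$ in that metric. For small $\alpha$, its probability is at most $e^{-cK}$. So w.p.a.1, for all $j$ and all $k>K$ in $\mathcal K$,
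$$E\min\{(\hat h_{-j,k}-h_0)^2,1\}\ge\alpha^2K/(4n).$$
By (A.1), truncating $\hat h_{-j,k}-h_0$ at $\pm\ell^2$ cannot increase the validation loss. Applying (A.3) to the truncated function gives $CV(k)\ge cMr_n$, with $c$ independent of $M$. Choose $M>C_2/c$. Then $\hat k_V\le K$ w.p.a.1.

*Step 3: the refitted estimator.* By (A.4), the minimum of $\Delta$ over $\mathcal H_{\hat k_V}$ is at most $2C_2r_n$. So (A.13) gives $EH(w)\le Cr_n$ for $w=\hat h_{\hat k_V}-h_0$.

If $\hat k_V<n^{1/4}$, then (A.2) gives $\|w\|_\infty\le C$, and hence $\|w\|_2^2\le Cr_n$. Otherwise Lemma B.6 applies. With $q$ as in that lemma, $w^2\le H(w)+4q^2$ on $\mathcal X_n$, so $E^\circ w^2\le Cr_n+\ell^C/n$. Since $t_K\to0$, Lemmas B.3 and B.6 give $\|w\|_\infty\le n^{\epsilon}$ for every fixed $\epsilon>0$. The complement of $\mathcal X_n$ thus contributes at most $\delta n^{2\epsilon}$, which is $o(r_n)$ for small $\epsilon$. ∎

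**Proof of Proposition 3.1.** This is the classical Salem–Zygmund argument. By (B.1), $|P_{4a}-P_{4a+2}|\le Ca^{-1/2}$. Apply Hoeffding's inequality on a grid of $O(N^2)$ points, followed by Lemma B.1(a). With probability $1-O(N^{-2})$, all sums over $N\le a\le N'$ with $N'\le2N$ have uniform norm at most $CN^{-\gamma}\sqrt{\log N}$. The Borel–Cantelli lemma and summation over dyadic blocks give a bound of the same order for the tails of (3.1). The function $b_k$ is such a tail plus at most one term of size $O(k^{-\gamma})$. Orthogonality gives $\|b_k\|_2^2\sim\sum_{a\ge k/4}a^{-2\gamma}/(4a)$. ∎

## Appendix B: Auxiliary Lemmas

We use Markov's inequality $\|q'\|_\infty\le k^2\|q\|_\infty$ for $q\in\mathcal H_k$. We also use
$$R_a:=\frac{(1-x^2)P_a'}{a}=P_{a-1}-xP_a=\frac{a+1}{2a+1}(P_{a-1}-P_{a+1}),$$
and the bounds of Szegő (1975, Theorems 7.3.3 and 7.32.2):
$$|P_a(\cos\theta)|\le C\{(a+1)\sin\theta\}^{-1/2},\qquad|R_a(\cos\theta)|\le C(\sin\theta/a)^{1/2}. \tag{B.1}$$

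**Lemma B.1** *Let $k\le n$.*

*(a) Every $q\in\mathcal H_k$ satisfies $|q|\ge\|q\|_\infty/2$ on an interval of length $(2k^2)^{-1}$. Moreover, $\|q\|_\infty\le k\|q\|_2$ and $\int_{-1}^1|q'|\le Ck\sqrt\ell\,\|q\|_2$.*

*(b) If $|v|\le d^{-1/4}$, then $|\Pi_kv|\le C\ell(d+k^{-2})^{-1/4}$.*

*(c) There is a linear projection $\Theta_k$ onto $\mathcal H_k$ whose norms on $L_1[-1,1]$ and $L_2[-1,1]$ are at most $C\ell$.*

*Proof.* (a) The first claim follows from Markov's inequality, and the second from $\sum_{a<k}(2a+1)=k^2$. For the third, use Markov's inequality where $d<k^{-2}$. Elsewhere use Cauchy–Schwarz and $\int(1-x^2)q'^2\le k^2\int q^2$, which follows from Legendre's equation.

(b) By the Christoffel–Darboux formula, the kernel of $\Pi_k$ is
$$G_k(x,y)=\sum_{a<k}(2a+1)P_a(x)P_a(y)=-kP_k(x)P_k(y)+k\frac{P_k(x)R_k(y)-R_k(x)P_k(y)}{x-y}.$$
Since $(\sin\theta+\sin\phi)/|\cos\theta-\cos\phi|\le2/|\theta-\phi|$, (B.1) gives
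$$\sqrt{\sin\theta\sin\phi}\,|G_k(\cos\theta,\cos\phi)|\le C\min\{k,|\theta-\phi|^{-1}\}.$$
Integration yields $|\Pi_kv|\le C\ell d^{-1/4}$. The first claim of (a) then gives $\|\Pi_kv\|_\infty\le C\ell\sqrt k$.

(c) Put $\tilde v(\phi)=v(\cos\phi)\sin\phi$ and define
$$(\Theta_kv)(\cos\theta)\sin\theta=\int_0^\pi U(\theta,\phi)\tilde v(\phi)\,d\phi,\qquad U(\theta,\phi)=\frac2\pi\sum_{a=1}^k\sin a\theta\sin a\phi.$$
This is a projection onto $\mathcal H_k$. The bound $|U|\le C\min\{k,|\theta-\phi|^{-1}\}$ gives the $L_1$ claim. By (a), the set $\sin\theta<1/(2k)$ carries at most a quarter of $\int(\Theta_kv)^2$. Cauchy–Schwarz therefore gives
$$\int(\Theta_kv)^2\le C\ell\int_0^\pi\tilde v(\phi)^2\int_{\sin\theta\ge1/(2k)}\frac{|U(\theta,\phi)|}{\sin\theta}\,d\theta\,d\phi.$$
Because $\sin\phi\le\sin\theta+|\theta-\phi|$, the inner integral is at most $C\ell/\sin\phi$. Finally, $\int\tilde v^2/\sin\phi=\int v^2$. ∎

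**Lemma B.2** *Let $k\le3\sqrt{n\ell}$. Suppose that $\zeta$ is orthogonal to $\mathcal H_k$, $\|\zeta\|_\infty\le\ell^C$, and $|\zeta|\le\ell^{-2}$ on $\mathcal X_n$. Then for all $q\in\mathcal H_k$,*
$$|E^\circ[\zeta q]|\le C\ell^{-1}E^\circ H(q)+\ell^C/n.$$

*Proof.* Let $Q(x)=q((1-\delta)x)$. Since $\int_{-1}^1\zeta Q=0$,
$$\int_{\mathcal X_n}\zeta q=\int_{\mathcal X_n}\zeta(x)\Big\{Q\Big(\frac x{1-\delta}\Big)-Q(x)\Big\}dx-\int_{d<\delta}\zeta Q.$$
By Fubini's theorem and Cauchy–Schwarz, its absolute value is at most $\ell^C(\delta\int|Q'|+\sqrt\delta\|Q\|_2)$. With Lemma B.1(a), we obtain two bounds valid on $\mathcal H_k$:
$$|E^\circ[\zeta q]|\le\ell^Cn^{-1/2}(E^\circ q^2)^{1/2},\qquad|E^\circ[\zeta q]|\le\ell^{-2}E^\circ|q|.$$
We combine them by a standard device from interpolation theory. Rescale $\Theta_k$ to $\mathcal X_n$ and write $q=\Theta_k(q1_{|q|\le1})+\Theta_k(q1_{|q|>1})$. Apply the first bound to the first term and the second bound to the second. This gives
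$$|E^\circ[\zeta q]|\le\ell^Cn^{-1/2}(E^\circ H(q))^{1/2}+C\ell^{-1}E^\circ H(q),$$
and Young's inequality finishes the proof. ∎

Lemmas B.3 and B.5 use the following construction. Put
$$\langle x\rangle=1+n|x|,\qquad D=\lceil\ell^{2/3}\rceil,\qquad\Lambda=\lceil\sqrt n/\ell\rceil,$$
so that $\ell^{CD}=n^{o(1)}$ and $D\Lambda=o(\sqrt n)$.

For $cn\le M\le n$ and $K\asymp\sqrt{n\ell}$, let $r(a)=\sqrt{1-a^2/M^2}$. Let $\nu=\int_0^K\omega_a\,da$, where $\omega_a$ is the arcsine law on $[-r(a),r(a)]$. This is the constrained equilibrium measure used by Rakhmanov (2007), written as a mixture in the manner of Kuijlaars and Van Assche (1999). It has mass $K$ and density
$$\frac M\pi\arcsin\min\Big\{1,\frac K{M\sqrt{1-x^2}}\Big\}\le\min\Big\{\frac M2,\frac K{2\sqrt{1-x^2}}\Big\}. \tag{B.2}$$
The density equals $M/2$ for $|x|\ge r(K)$. Up to an additive constant, $\int\log|x-y|\,\nu(dy)$ equals
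$$W(x)=\int_0^K\operatorname{arccosh}\max\{1,|x|/r(a)\}\,da\ \ge 0.$$
Thus $W=0$ on $[-r(K),r(K)]$. The integrand lies between $a/M-\sqrt{1-x^2}$ and $\operatorname{artanh}(a/M)$, so
$$\frac{K^2}{2M}-K\sqrt{1-x^2}\le W(x)\le W(1)=(1+o(1))\frac{K^2}{2M}. \tag{B.3}$$

Call a finite set $\mathcal Y\subset[-1,1]$ *close to $\nu$* if its counting function differs from the distribution function of $\nu$ by at most $D$ everywhere. Such a set has at most $3D$ points in any interval of length $2/n$. Define $\Omega(x)=\prod_{y\in\mathcal Y}\max\{1,n|x-y|\}$. Then
$$\Omega(x)/\Omega(z)\le e^{1+W(x)-W(z)}\langle x-z\rangle^{4D}\qquad\text{for }x,z\in[-1,1]. \tag{B.4}$$
Indeed, the function $y\mapsto\log\max\{1,n|x-y|\}-\log\max\{1,n|z-y|\}$ vanishes at infinity and has total variation $4\log\langle x-z\rangle$. By integration by parts, its sum over $\mathcal Y$ differs from its $\nu$-integral by at most $D$ times this variation. Removing the maxima changes the integral by at most 1, since $\nu$ has density at most $n/2$.

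Finally, let $F_\Lambda(\theta)=\{\sin(\Lambda\theta/2)/(\Lambda\sin(\theta/2))\}^2$. For $z=\cos\theta_0$ with $d(z)\le\delta$, define a polynomial of degree less than $\Lambda$ by
$$\chi_z(\cos\theta)=\frac{F_\Lambda(\theta-\theta_0)+F_\Lambda(\theta+\theta_0)}{1+F_\Lambda(2\theta_0)}.$$
We have $|\chi_z(\cos\theta)|\le C(1+\Lambda|\theta-\theta_0|)^{-2}$ and $|\cos\theta-z|\le\sqrt{2\delta}\,|\theta-\theta_0|+|\theta-\theta_0|^2$. Hence
$$\chi_z(z)=1,\qquad|\chi_z(x)|\le\ell^C\langle x-z\rangle^{-1}\quad\text{on }[-1,1]. \tag{B.5}$$

**Lemma B.3** *Fix $t,\epsilon>0$. W.p.a.1, for every $S\in\mathcal S$, every polynomial $q$ of degree at most $\sqrt{2tm\ell}$ with $\max_{i\in S}|q(X_i)|\le1$ satisfies*
$$\|q\|_\infty\le e^{\ell^2},\qquad\sup_{d(z)\le\delta}|q(z)|\le n^{t+\epsilon}.$$

*Proof.* First consider one index set of size $m\ge cn$. Take $M=(1-\eta)m$ with $\eta>0$ small. Let $K$ be the least multiple of $D$ exceeding $\sqrt{2tm\ell}+12D\Lambda$. Partition $[-1,1]$ into intervals $J$ of $\nu$-mass $D$.

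The expected number of covariates in $J$ is $\lambda_J=m|J|/2\ge D/(1-\eta)$. By the Chernoff bound, $J$ contains fewer than $D$ of them with probability at most $e^{-\eta^2\lambda_J/2}$. By (B.2), the intervals with $\lambda_J\le\ell^2$ lie within $C\ell^5/n$ of $\pm1$, so there are at most $C\ell^5$ of them. The total failure probability is therefore at most $C\ell^5e^{-cD}+ne^{-c\ell^2}=o(1)$. Choosing $D$ covariates in each interval gives a set $\mathcal Y$ of $K$ points close to $\nu$.

W.p.a.1, $n|X_i-X_{i'}|\ge\ell^{-1}\langle d(X_i)\rangle^{-2}$ for all $i\ne i'$, since the expected number of violations is at most $1/\ell$. By (B.4), the Lagrange polynomials of $\mathcal Y$ then satisfy
$$|\mathcal L_y(z)|\le\frac{\Omega(z)}{\Omega(y)}\big(\ell\langle d(y)\rangle^2\big)^{3D}\le e^{1+W(1)}\langle z-y\rangle^{4D}\big(\ell\langle d(y)\rangle^2\big)^{3D}.$$
This is at most $n^{CD}$, which proves the first bound.

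If $d(z)\le\delta$, then $\langle d(y)\rangle\le\ell^C\langle z-y\rangle$. The polynomial $q\chi_z^{12D}$ has degree less than $K$. Interpolating it and using (B.5) gives
$$|q(z)|\le e^{W(1)}\ell^{CD}\sum_{y\in\mathcal Y}\langle z-y\rangle^{-2D}\le n^{t/(1-\eta)+o(1)},$$
because the sum is at most $CD$. This proves the lemma for bounded $V$.

If $p=0$, merge the folds into boundedly many groups of size at most $\eta n$. Each $S\in\mathcal S$ contains the complement of a group. Apply the result to these complements, with $t/(1-\eta)$ in place of $t$, and take $\eta$ small. ∎

The next lemma combines regression equivariance with the change-of-measure argument familiar from minimax lower bounds.

**Lemma B.4** *Let $2\le k<m$, and condition on the covariates. Let $\mathcal Q\subset\mathcal H_k$ be finite, with $\max_{i\in S}|q(X_i)|\le1$ and $\sum_{i\in S}q(X_i)^2\le R$ for all $q\in\mathcal Q$. If $\mathcal A\subset\mathcal H_k$ is measurable and its translates $\mathcal A-q$, $q\in\mathcal Q$, are disjoint, then*
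$$P(\hat h_{S,k}\in\mathcal A)\le(e^{CR}/|\mathcal Q|)^{1/2}.$$

*Proof.* We first check that the minimizer is almost surely unique. Some minimizer interpolates a set $B$ of $k$ observations, and almost surely no others. Near it, the objective separates in the coordinates $h(X_b)$, $b\in B$. Non-uniqueness requires $\sum_{i\in S\setminus B}\psi_i\mathcal L_b(X_i)\in\{-\tau,1-\tau\}$ for some Lagrange polynomial $\mathcal L_b$ of $B$ and some $\psi_i\in\{\tau-1,\tau\}$. Each of these finitely many equations has probability zero, since $\mathcal L_b$ is not constant.

Let $\mathbb P_q$ be the law of the data with errors $u_i+q(X_i)$. By uniqueness, this shift adds $q$ to the estimator. Writing $\mathcal E=\{\hat h_{S,k}\in\mathcal A\}$, disjointness gives $\mathbb P_q(\mathcal E)\le1/|\mathcal Q|$ for some $q$. By Cauchy–Schwarz and Assumption 2.1(iii), $\mathbb P_0(\mathcal E)^2\le e^{CR}\,\mathbb P_q(\mathcal E)$. ∎

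**Lemma B.5** *Fix $t,\epsilon>0$ and $S\in\mathcal S$, and let $N=\lceil8/\epsilon\rceil$. Let $z_1,\dots,z_N$ be independent of the data in $S$. Suppose that w.p.a.1 they lie in $[1-\sqrt\ell/n,1]$ and are at least $(n\ell)^{-1}$ apart. Then w.p.a.1,*
$$\max_{a\le N}|\hat h_{S,k}(z_a)|\ge n^{t-\epsilon}\qquad\text{for all }\sqrt{2tm\ell}\le k<m.$$

*Proof.* Take $M=m$ and $K=\sqrt{2tm\ell}-7D\Lambda$. As in the lower bound of Adcock et al. (2019), we place zeros at the sample points near the boundary. Let $\mathcal Y$ consist of the $X_i$, $i\in S$, with $|X_i|>r(K)$, together with the points of $[-r(K),r(K)]$ where the distribution function of $\nu$ is an integer.

On $|x|>r(K)$, $\nu$ is the mean measure of the sample and has mass $O(\ell)$. Bernstein's inequality at $O(\ell)$ points shows that $\mathcal Y$ is close to $\nu$ w.p.a.1. By independence, and because $1-r(K)\asymp\ell/n$, every $z_a$ is w.p.a.1 at least $(n\ell)^{-1}$ away from $\mathcal Y$. Hence $\prod_yn|z_a-y|\ge\ell^{-3D}\Omega(z_a)$. Define
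$$\pi_a(x)=\chi_{z_a}(x)^{5D}\prod_{y\in\mathcal Y}\frac{x-y}{z_a-y}\prod_{a'\ne a}\frac{x-z_{a'}}{z_a-z_{a'}}.$$
Its degree is less than $\sqrt{2tm\ell}$, and $\pi_a(z_{a'})=1\{a=a'\}$. It vanishes at every $X_i$, $i\in S$, with $|X_i|>r(K)$. For $|x|\le r(K)$, (B.3)–(B.5) give
$$|\pi_a(x)|\le\ell^{CD}e^{-W(z_a)}\langle x-z_a\rangle^{N-D}\le n^{-t+o(1)}\langle1-x\rangle^{-1}.$$
Since $E\sum_i\langle1-X_i\rangle^{-2}\le1$, we have $\sum_{i\in S}\pi_a(X_i)^2\le n^{-2t+o(1)}$ w.p.a.1.

Condition on the covariates and the $z_a$. Let $\mathcal Q$ consist of the polynomials $2n^{t-\epsilon}\sum_aj_a\pi_a$ with integers $0\le j_a\le n^{\epsilon/2}$. Then $|\mathcal Q|\ge n^4$. Lemma B.4 applies with $R=1$ and $\mathcal A=\{h:\max_a|h(z_a)|<n^{t-\epsilon}\}$. The failure probability is $O(n^{-2})$ for each $k$, and a union bound completes the proof. ∎

**Lemma B.6** *Suppose that (A.5) holds. W.p.a.1, for all $S\in\mathcal S$ and $k\in\mathcal K_0$, we can write $\hat h_{S,k}=\Pi_kh_0+g_0+q$ with*
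$$\|g_0\|_2^2\le\ell^C/k,\qquad\sup_{\mathcal X_n}|g_0|\le\ell^{-3},\qquad E^\circ q^2\le\ell^C/n.$$
*Moreover, $|\hat h_{S,k}|\le\ell^C$ on $\mathcal X_n$ and at every $X_i$, $i\in S$.*

*Proof.* Write $g=\hat h_{S,k}-\Pi_kh_0$ and $w=g-b_k$. Comparing the loss with that of the zero polynomial gives $\max_{i\in S}|\hat h_{S,k}(X_i)|\le Cn\ell^2$. Lemma B.3 then gives $\|g\|_\infty\le e^{2\ell^2}$. The first-order condition provides $\psi_i\in[\tau-1,\tau]$ such that
$$\psi_i\{u_i-w(X_i)\}=\rho_\tau(u_i-w(X_i)),\qquad\sum_{i\in S}\psi_iq(X_i)=0\quad\text{for all }q\in\mathcal H_k. \tag{B.6}$$

*Step 1: local approximation.* Use equal steps in $\arccos x$ to partition $\mathcal X_n$ into intervals $J$ with midpoints $x_J$ and lengths between $\varrho_J/4$ and $\varrho_J=\sqrt{d(x_J)/n}$. The expected counts satisfy $\lambda_J=m|J|/2\asymp\sqrt{nd(x_J)}\ge\ell^{30}$.

For $q\in\mathcal H_k$ and complex $\theta$, we have the classical bound $|q(\cos\theta)|\le e^{k|\operatorname{Im}\theta|}\|q\|_\infty$. On the complex disc of radius $\varrho_J$ around $x_J$, $|\operatorname{Im}\arccos x|\le C/\sqrt n$. So the Taylor coefficients of $q$ in the variable $(x-x_J)/\varrho_J$ are at most $n\|q\|_\infty$, while that variable is at most $1/2$ in absolute value on $J$.

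Keep $N=\lceil\ell^3\rceil$ Taylor terms and round their coefficients to multiples of $n^{-6}$. This gives a nonrandom set $\mathcal N_J$ of at most $e^{C\ell^5}$ polynomials of degree less than $N$. Every $q\in\mathcal H_k$ with $\|q\|_\infty\le e^{3\ell^2}$ is within $n^{-5}$ of one of them on $J$.

*Step 2: the interior scores.* Let $\varphi_1,\dots,\varphi_N$ be the first $N$ Legendre polynomials on $J$, orthonormal under the uniform law on $J$ and zero elsewhere. Then $|\varphi_a|\le\sqrt{2N}$. Bernstein's inequality and a union bound show that w.p.a.1, for all $S,k,J,a$ and all $\tilde w\in\mathcal N_J-b_k$,
$$\Big|\sum_{i\in S}\big(\tau-1\{u_i\le\tilde w(X_i)\}\big)\varphi_a(X_i)+mE[\Psi(\tilde w)\varphi_a]\Big|\le\ell^3\sqrt{\lambda_J},$$
$$\#\{i\in S:X_i\in J,\ |u_i-\tilde w(X_i)|\le n^{-5}\}\le\ell^6.$$
Each individual failure probability is at most $2e^{-c\ell^6}$. Choose $\tilde w$ within $n^{-5}$ of $w$ on $J$. Then $\psi_i=\tau-1\{u_i\le\tilde w(X_i)\}$ for all but $\ell^6$ of the observations in $J$. Hence
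$$e_{J,a}:=\sum_{i\in S}\psi_i\varphi_a(X_i)+mE[\Psi(w)\varphi_a]$$
satisfies $|e_{J,a}|\le2\ell^3\sqrt{\lambda_J}$.

Define $e=\lambda_J^{-1}\sum_ae_{J,a}\varphi_a$ on each $J$. Then $|e|\le\ell^8(nd)^{-1/4}$, and
$$\frac1m\sum_{i\in S,\,X_i\in\mathcal X_n}\psi_iq(X_i)=E^\circ[(e-\Psi(w))q]+O(n^{-5}) \tag{B.7}$$
for all $q\in\mathcal H_k$ with $\|q\|_\infty\le e^{3\ell^2}$. Indeed, the identity is exact for piecewise polynomials of degree less than $N$, and Step 1 bounds the remainder.

*Step 3: linearization.* Put
$$\sigma=\ell^8(nd)^{-1/4}+\ell^{-7}(1+k^2d)^{-1/4},$$
so that $\sigma\le2\ell^{-7}$ on $\mathcal X_n$. On $\mathcal X_n$, let $\tilde\Psi=f_0w$ where $|w|\le\sigma^{1/s}$, and $\tilde\Psi=\Psi(w)$ elsewhere. Define
$$\tilde e=(e+\tilde\Psi-\Psi(w))1_{\mathcal X_n},\qquad g_0=\Pi_k\tilde e/f_0,\qquad w_0=g_0-b_k,\qquad q=w-w_0=g-g_0.$$
Assumption 2.1(ii) gives $|\tilde e|\le C\sigma$. Lemma B.1(b) then gives $|g_0|\le C\ell\sigma$ and $\|g_0\|_\infty\le\ell^{10}$, which prove the claims about $g_0$.

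By (A.5) and $s\ge2$, we have $|w_0|\le\sigma^{1/s}/4$ on $\mathcal X_n$. It follows that
$$(\tilde\Psi-f_0w_0)q\ge cH(q)\qquad\text{on }\mathcal X_n. \tag{B.8}$$
If $|w|\le\sigma^{1/s}$, the left side is $f_0q^2$. Otherwise $q/w\in[3/4,5/4]$. In that case, for a small constant $c_1$, we have $|\Psi(w)|\ge f_0\min\{|w|,c_1\}/2\ge2f_0|w_0|$, which again gives (B.8).

*Step 4: the boundary observations.* The function $\zeta=f_0w_0-\tilde e$ is orthogonal to $\mathcal H_k$ and satisfies the bounds required by Lemma B.2. By (B.6) and (B.7),
$$E^\circ[(\tilde\Psi-f_0w_0)q]-\frac1m\sum_{i\in S,\,X_i\notin\mathcal X_n}\psi_iq(X_i)=-E^\circ[\zeta q]+O(n^{-5}).$$
The first identity in (B.6), together with (A.1), gives
$$-\psi_iq(X_i)=\rho_\tau(u_i-w(X_i))-\psi_i\{u_i-w_0(X_i)\}\ge c|q(X_i)|-\ell^C.$$
Now use (B.8), (A.1) and Lemma B.2, and absorb the term $C\ell^{-1}E^\circ H(q)$ on the left. We obtain
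$$E^\circ H(q)+\frac1m\sum_{i\in S,\,X_i\notin\mathcal X_n}|q(X_i)|\le\ell^C/n.$$
So $|q|\le\ell^C$ at the boundary observations. Lemma B.1(a), rescaled to $\mathcal X_n$, gives $\sup_{\mathcal X_n}|q|\le C(1+k^2\ell^C/n)\le\ell^C$. Therefore $E^\circ q^2\le\ell^CE^\circ H(q)\le\ell^C/n$. Since $\hat h_{S,k}=h_0+w_0+q$, the bounds on $\hat h_{S,k}$ follow. ∎
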